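\documentclass[11pt,a4paper]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\SSS}{\mathbb S}
\newcommand{\disp}{\operatorname{disp}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{thmalpha}{Theorem}
\renewcommand{\thethmalpha}{\Alph{thmalpha}}
\theoremstyle{definition}
\newtheorem{rmkalpha}{Remark}
\renewcommand{\thermkalpha}{\Alph{rmkalpha}}

\allowdisplaybreaks

\begin{document}

\title{\bf The logarithm in the minimal spherical dispersion:\\ quadratic slices and intersections of many caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
We show that random points have essentially minimal dispersion for two enlargements of the class of spherical slices. For intersections of two regions bounded by quadrics, any $n\geq16$ points on $\SSS^d$, $d\geq 2$, miss a test set of measure at least $c\log n/(n\log\log n)$, with an absolute constant $c>0$. For fixed $d$, this matches the bound for random points up to the factor $\log\log n$. The same lower bound holds for regions bounded by two conics in the unit square, and for intersections of two half-spaces with the rotation group $SO(3)$. For intersections of $k\geq 3(d+1)$ spherical caps in a fixed dimension $d\geq3$, the minimal dispersion has the exact order $k\log n/n$, provided that $k$ lies between an explicit power of $\log n$ and a small power of $n$. The case of two caps remains open.
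\end{abstract}

\section{Introduction and main results}

This paper asks whether carefully placed points on the Euclidean unit sphere $\SSS^d\subseteq\R^{d+1}$ can hit all large test sets much more economically than random points do. Let $\pi_d$ be the normalized surface measure and let $\mathcal B$ be a class of Borel subsets of $\SSS^d$. The dispersion of a finite set $\mathcal P\subseteq\SSS^d$ and the minimal dispersion of $n$ points are
\[
\disp(\mathcal P;\mathcal B):=\sup_{B\in\mathcal B,\ B\cap\mathcal P=\emptyset}\pi_d(B),
\qquad
\disp^*(n,\mathcal B):=\inf_{\#\mathcal P\leq n}\disp(\mathcal P;\mathcal B).
\]
Throughout, $\mathcal X_n$ is a set of $n$ independent random points with distribution $\pi_d$, so that $\disp^*(n,\mathcal B)\leq\E[\disp(\mathcal X_n;\mathcal B)]$. A spherical cap is the intersection of $\SSS^d$ with an open half-space, and $\mathcal S_{d,k}$ denotes the class of intersections of $k$ caps.

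Rote and Tichy \cite{RT} introduced the spherical dispersion for intersections of two hemispheres. Prochno and Rudolf \cite{PR} studied the larger class $\mathcal S_{d,2}$, whose members they call spherical slices. For fixed $d$, they proved that the expected dispersion has order $\log n/n$ and that the minimal dispersion has order at least $1/n$. Litvak, Sonnleitner, and Szczepanski \cite{LSS} observed that the upper bound extends to $\mathcal S_{d,k}$, and that for single caps economical coverings of the sphere remove the factor $\log n$. It is natural to ask for which test sets this factor is merely a defect of random sampling.

For measures that are constructed for the purpose, the answer is well understood. The logarithm in the $\varepsilon$-net theorem \cite{HW,BEHW} is then necessary \cite{KPW}, even for half-spaces in $\R^4$ \cite{PT13} and for lines in the plane \cite{HS}; see also \cite{Alon}. Much less is known for the uniform measure. For axis-parallel boxes the logarithm can be removed (see \cite{BC}), and for convex sets the question is the long-standing problem of Danzer and Rogers (see \cite{PT12,SSW}). Logarithmic lower bounds are known for stair-convex sets \cite{BMN} and for quasi-rectangles \cite{PT12}, but these sets are not described by boundedly many parameters. We are not aware of an earlier example of a class of semialgebraic sets of bounded complexity whose minimal dispersion for the uniform measure is known not to be $\mathcal O(1/n)$.

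Our first result shows that it suffices to raise the degree in the definition of a slice from one to two. The class of \emph{quadratic slices} is
\[
\mathcal Q_d:=\Big\{\{x\in\SSS^d: p(x)>0,\ q(x)>0\}\ :\ p,q\text{ real polynomials of degree at most }2\Big\}.
\]

\begin{thmalpha}[Quadratic slices]\label{thm:A}
There is an absolute constant $c>0$ such that, for all $d\geq2$ and $n\geq16$,
\[
c\,\frac{\log n}{n\log\log n}\leq\disp^*(n,\mathcal Q_d)\leq\E\big[\disp(\mathcal X_n;\mathcal Q_d)\big]\leq10(d+1)(d+4)\,\frac{\log n}{n}.
\]
The lower bound remains true if $p$ and $q$ are required to be quadratic forms.
\end{thmalpha}

\begin{rmkalpha}\label{rem:inverse}
Consider the inverse $N(\varepsilon,\mathcal B):=\min\{n\in\N:\disp^*(n,\mathcal B)<\varepsilon\}$. By Theorem~\ref{thm:A}, there are absolute constants $c,C,\varepsilon_0>0$ such that, for $d\geq2$ and $\varepsilon\in(0,\varepsilon_0)$,
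\[
\frac{c}{\varepsilon}\cdot\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\leq N(\varepsilon,\mathcal Q_d)\leq C\,\frac{d^2}{\varepsilon}\log\Big(\frac d\varepsilon\Big).
\]
In a fixed dimension, no construction saves more than a factor of order $\log\log(1/\varepsilon)$ over random sampling.
\end{rmkalpha}

\begin{rmkalpha}\label{rem:variants}
For $n\geq16$, the lower bound of Theorem~\ref{thm:A} also holds in the following two settings, with a different absolute constant.
\begin{enumerate}
\item[(i)] The unit square with the Lebesgue measure, where the test sets are the subsets of the square defined by two quadratic inequalities. For a single ellipse, the existence of $n$ points with dispersion $\mathcal O(1/n)$ is the Danzer--Rogers problem. For two conics the answer is thus negative.
\item[(ii)] The rotation group $SO(3)\subseteq\R^{3\times3}$ with the Haar measure, where the test sets are slices in the original sense, that is, intersections with two open half-spaces.
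\end{enumerate}
\end{rmkalpha}

Let us describe the proof. The empty set that we find is a truncated hyperbolic cross. It is covered by a fan of about $\log n$ concentric boxes with equal areas and geometrically increasing aspect ratios. Bukh, Matou\v sek, and Nivasch \cite{BMN} use such fans too. They need only half of the boxes to be empty, which follows by averaging. We need \emph{all} of them to be empty, although a typical fan contains about $\log n/\log\log n$ points. For lattices, large empty crosses exist by a theorem of Davenport \cite{Dav}. For a general point set one could try to treat the scales one after another, as Peres and Schlag \cite{PS} do for lacunary sequences. However, every step conditions on an event, and the accumulated bias soon exceeds what one knows about the distribution of the points.

We remove this bias exactly. Along the fan, one coordinate of the center is needed with increasing precision and the other with decreasing precision. We use perfect matchings to pair the digits that are being revealed with those that are being forgotten. This produces a family of centers that avoids the points and is still exactly uniform at a slightly coarser resolution, at every scale (Lemma~\ref{lem:avoid}). The errors made at different scales then add up without being amplified. The underlying graph is a butterfly network, whose fault tolerance has been studied in computer science, see \cite{LMS}. The required equidistribution comes from a random shear and a separation of high and low frequencies, in the spirit of \cite{Roth,GSW}.

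Our second result concerns ordinary caps. If there are sufficiently many of them, the full logarithm is necessary.

\begin{thmalpha}[Intersections of many caps]\label{thm:B}
Let $d\geq3$, $k\geq3(d+1)$, and $n\geq k^{16d}$. Put $r:=\lfloor\frac{d+1}2\rfloor$ and $\ell:=\lfloor\frac{2k}{3(d+1)}\rfloor$. Then
\[
\frac1n\min\Big\{\frac{k\log n}{324\,d^2},\ \frac{\ell^{\,r}}2\Big\}\leq\disp^*(n,\mathcal S_{d,k})\leq\E\big[\disp(\mathcal X_n;\mathcal S_{d,k})\big]\leq10(d+2)\,\frac{k\log n}{n}.
\]
\end{thmalpha}

For the lower bound we cut the sphere with a product of polygons. This leaves a grid of small congruent cells, from which few caps can select any subgrid with few rows in each direction. An empty subgrid is then found by the counting argument of K\H ov\'ari, S\'os, and Tur\'an \cite{KST} and Erd\H os \cite{Erd}.

\begin{rmkalpha}
Fix $d\geq3$. Since $\ell\geq k/(3d)$, Theorem~\ref{thm:B} shows that the minimal and the expected dispersion both have order $k\log n/n$ whenever
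\[
\max\big\{3(d+1),\,(\log n)^{1/(r-1)}\big\}\leq k\leq n^{1/(16d)}.
\]
In this range random points are optimal up to a factor depending only on $d$. For $k=3(d+1)$ the theorem gives $\liminf_{n\to\infty}n\disp^*(n,\mathcal S_{d,k})\geq2^{r-1}$. So for this class the factor $\log n$ cannot be replaced by any polynomial in $d$, in contrast to single caps \cite{LSS} and axis-parallel boxes \cite{BC}.
\end{rmkalpha}

We do not determine the order of $\disp^*(n,\mathcal S_{d,2})$. The proof of Theorem~\ref{thm:A} uses a saddle point, which a linear function on the sphere does not have, and Theorem~\ref{thm:B} needs more than $d$ caps. We also do not know whether the factor $\log\log n$ in Theorem~\ref{thm:A} can be removed, and our bounds do not match in their dependence on $d$.

All proofs are in Section~\ref{sec:proofs}. We treat the upper bounds first, then the lower bound of Theorem~\ref{thm:A}, and finally that of Theorem~\ref{thm:B}.

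\section{Proofs of the main results}\label{sec:proofs}

The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line.

\subsection{The expected dispersion}

The upper bounds are standard and are obtained as in \cite{PR}. We use the following estimate from \cite[Lemmas A2.1 and A2.2]{BEHW}. If a countable class $\mathcal B$ cuts out at most $G$ subsets from every set of at most $2n$ points, then
\begin{equation}\label{eq:behw}
\Pro\big[\disp(\mathcal X_n;\mathcal B)>t\big]\leq2G\,2^{-tn/2}\qquad\text{for all }t\geq8/n.
\end{equation}

\begin{proposition}\label{prop:upper}
Let $V$ be a vector space of continuous functions on $\SSS^d$ that contains the constants and has dimension $D\geq3$. Let $\mathcal B$ consist of the sets $\{f_1>0,\dots,f_k>0\}$ with $f_1,\dots,f_k\in V$. Then, for $n\geq2$,
\[
\E\big[\disp(\mathcal X_n;\mathcal B)\big]\leq10\,kD\,\frac{\log n}{n}.
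\]
\end{proposition}

\begin{proof}
Every $f\in V$ is a uniform limit from below of functions from a fixed countable dense subset of $V$. Restricting to these functions does not change the dispersion, so we may assume that $\mathcal B$ is countable. The class of sets $\{f>0\}$, $f\in V$, has VC-dimension at most $D$. By the Sauer--Shelah lemma we may take $G=(2n+1)^{kD}$ in \eqref{eq:behw}. With $t_0:=\frac2n\log_2(2G)\geq\frac8n$ we obtain
\[
\E\big[\disp(\mathcal X_n;\mathcal B)\big]\leq t_0+\int_{t_0}^\infty2^{-(t-t_0)n/2}\,{\rm d}t=\frac2n\Big(1+\frac1{\log2}+kD\log_2(2n+1)\Big)\leq10\,kD\,\frac{\log n}n.\qedhere
\]
\end{proof}

The polynomials of degree at most one and at most two restrict to spaces of dimension $d+2$ and $(d+1)(d+4)/2$ on $\SSS^d$. This gives the upper bounds in Theorems~\ref{thm:A} and~\ref{thm:B}.

\subsection{Lower bound for quadratic slices}

Most of the work takes place in the plane, where $|\cdot|$ denotes area. A power of two is a number $2^i$ with $i\in\Z$. For powers of two $L$ and $W$, a \emph{dyadic rectangle of size $L\times W$} is a set $[iL,(i+1)L)\times[jW,(j+1)W)$ with $i,j\in\Z$.

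\subsubsection{An avoidance lemma}

Let $J\in\N$, let $K\geq8$ and $M\geq K^J$ be powers of two, and put $U:=[0,M)^2$. We name three kinds of dyadic rectangles contained in $U$:
\begin{itemize}
\item a \emph{node of level $t$}, $0\leq t\leq J$, has size $K^t\times K^{-t}$;
\item a \emph{tile of stage $t$}, $1\leq t\leq J$, has size $K^t\times K^{1-t}$;
\item a \emph{cell of stage $t$}, $1\leq t\leq J$, has size $K^{t-1}\times K^{-t}$.
\end{itemize}
A tile of stage $t$ has area $K$ and is a $K\times K$ array of cells of stage $t$. Its columns are nodes of level $t-1$, and its rows are nodes of level $t$.

\begin{lemma}\label{lem:avoid}
For $1\leq t\leq J$, let $B_t$ be a union of cells of stage $t$, and put $B_0:=B_{J+1}:=\emptyset$. Call a tile $T$ of stage $t$ \emph{heavy} if
\[
\big|T\cap(B_{t-1}\cup B_t\cup B_{t+1})\big|>\frac{|T|}{32}.
\]
If the sum of the areas of the heavy tiles of all stages is less than $|U|$, then $B_1\cup\dots\cup B_J\neq U$.
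\end{lemma}

The point is that the threshold $1/32$ does not depend on $J$.

\begin{proof}
A \emph{chain} is a sequence of nodes $V_0,\dots,V_J$ such that, for every $t\geq1$, the nodes $V_{t-1}$ and $V_t$ are a column and a row of one tile of stage $t$. We say that the chain passes through this tile. The horizontal sides of the $V_t$ increase with respect to inclusion and the vertical sides decrease, so $V_0\cap\dots\cap V_J\neq\emptyset$. A chain is \emph{free} if, for every $t\geq1$, the cell $V_{t-1}\cap V_t$ is disjoint from $B_t$.

We use the following consequence of Hall's theorem: a bipartite graph with two classes of size $h$ and minimum degree at least $h/2$ has a perfect matching.

\medskip
\textbf{Step 1.} Assume that there are no heavy tiles. We construct a family of free chains such that exactly $K/4$ of them pass through each tile.

Call a node $V$ of level $t$ \emph{good} if $|V\cap(B_t\cup B_{t+1})|\leq|V|/8$. By Markov's inequality, every tile has at least $3K/4$ good columns and at least $3K/4$ good rows. We claim that one can select good nodes so that every tile has exactly $K/4$ selected columns and exactly $K/4$ selected rows.

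For the levels $0$ and $J$ this is clear, since such a node is a column or a row of only one tile. Let $1\leq t\leq J-1$ and consider a dyadic rectangle of size $K^{t+1}\times K^{1-t}$ in $U$. It is the union of $K$ tiles of stage $t$, and also the union of $K$ tiles of stage $t+1$. Its nodes of level $t$ are exactly the intersections of a tile of the first kind with a tile of the second kind. The good nodes are therefore the edges of a bipartite graph with classes of size $K$ and minimum degree at least $3K/4$. We can remove $K/4$ perfect matchings from this graph one after another, because the minimum degree stays at least $K/2$. Selecting the nodes in these matchings proves the claim.

Now fix a tile of stage $t$. Join a selected column to a selected row if their common cell is disjoint from $B_t$. A good column or row contains at most $K/8$ cells of $B_t$. So this graph has classes of size $K/4$ and minimum degree at least $K/8$, and it has a perfect matching. Concatenating the matchings of all tiles gives the required chains. Since there are $|U|/K$ tiles of each stage, the number of chains is $|U|/4$.

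\medskip
\textbf{Step 2.} In general, let $E_t$ be the union of the heavy tiles of stage $t$, with $E_0:=E_{J+1}:=\emptyset$, and put
\[
B_t':=B_t\setminus(E_{t-1}\cup E_t\cup E_{t+1}).
\]
Tiles of the stages $t-1$, $t$, and $t+1$ are unions of cells of stage $t$, and hence so is $B_t'$. A heavy tile of stage $t$ is disjoint from $B'_{t-1}\cup B'_t\cup B'_{t+1}$. Thus no tile is heavy with respect to the sets $B_t'$, and Step~1 applies to them.

By assumption there are fewer than $|U|/K$ heavy tiles for the original sets. Fewer than $|U|/4$ of the chains pass through one of these tiles, so some chain passes through none. A point in the intersection of its nodes lies in no $E_t$ and in no $B_t'$, and therefore in no $B_t$.
\end{proof}

\subsubsection{Counting points in sheared rectangles}

For $s\in[0,1]$, let $\phi_s(x,y):=(x,y-sx)$. The next lemma says that a set without dense clusters rarely overloads a thin rectangle of random slope.

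\begin{lemma}\label{lem:shear}
Let $\lambda,\mu,L,W$ be powers of two with $\lambda\leq1\leq\mu$, $W\leq1/\mu$, and $L\geq\mu/\lambda$. Let $F\subseteq\R^2$ be a finite set with at most $\max\{1,\mu\sigma,\lambda\sigma^2\}$ points in every dyadic square of side $\sigma$, for every $\sigma$. Put
\[
f_s(z):=\#\Big(\phi_s(F)\cap\big(z+[-L,L]\times[-W,W]\big)\Big),\qquad z\in\R^2.
\]
Then
\[
\int_0^1\big|\{f_s>32\lambda LW\}\big|\,{\rm d}s\leq C\,\frac{\#F\cdot\log(2L/W)}{\lambda^2LW}.
\]
\end{lemma}

\begin{proof}
Put $R:=\mu/\lambda$. Then $W\leq1\leq R\leq L$, and every dyadic square of side $R$ contains at most $\lambda R^2=\mu R$ points of $F$. Consider the vertical average
\[
\bar f_s(z):=\frac1{2R}\int_{-R}^Rf_s\big(z+(0,y)\big)\,{\rm d}y\leq\frac WR\,\#\Big(F\cap\phi_s^{-1}\big(z+[-L,L]\times[-2R,2R]\big)\Big).
\]
The parallelogram on the right meets at most $3L/R$ columns of dyadic squares of side $R$, and at most $6$ squares in each column. Hence $\bar f_s\leq18\lambda LW$. By Chebyshev's inequality, it suffices to prove that
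\begin{equation}\label{eq:variance}
\int_0^1\|f_s-\bar f_s\|_{L_2(\R^2)}^2\,{\rm d}s\leq C\,\#F\cdot LW\log(2L/W).
\end{equation}

Let $\psi:=\mathbf 1_{[-W,W]}-\mathbf 1_{[-W,W]}*\frac1{2R}\mathbf 1_{[-R,R]}$. This function is even, has integral zero, and vanishes outside $[-2R,2R]$. The convolution takes values in $[0,W/R]$, so $|\psi|\leq1$, $\|\psi\|_1\leq4W$, and $|y\psi(y)|\leq2W$. Consequently, $\Psi:=\psi*\psi$ has integral zero, vanishes outside $[-4R,4R]$, and satisfies
\[
|\Psi|\leq4W,\qquad\|\Psi\|_1\leq16W^2,\qquad|y\Psi(y)|\leq16W^2.
\]
Since $f_s(z)-\bar f_s(z)=\sum_{p\in F}\mathbf 1_{[-L,L]}(p_1-z_1)\,\psi(p_2-sp_1-z_2)$, the left-hand side of \eqref{eq:variance} equals
\begin{equation}\label{eq:pairs}
\sum_{p,p'\in F}\big(2L-|p_1'-p_1|\big)_+\,I(p'-p),\qquad\text{where}\quad I(w):=\int_0^1\Psi(w_2-sw_1)\,{\rm d}s.
\end{equation}

We need two properties of $I$. First,
\begin{equation}\label{eq:Ibound}
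|I(w)|\leq\min\big\{4W,\ 32W^2/\|w\|_\infty\big\}.
\end{equation}
For the second bound, use $|I(w)|\leq\|\Psi\|_1/|w_1|$ if $|w_2|\leq2|w_1|$, and otherwise use $|w_2-sw_1|\geq|w_2|/2$. Second, $I(w)=0$ unless $|w_2|\leq4R$ or $|w_2-w_1|\leq4R$. Indeed, if both inequalities fail, the interval between $w_2-w_1$ and $w_2$ either contains $[-4R,4R]$ or is disjoint from it.

Fix $p\in F$ and a power of two $\sigma$. The number of $p'\in F$ with $\|p'-p\|_\infty\leq\sigma$ and $I(p'-p)\neq0$ is at most $C(1+\mu\sigma)$. For $\sigma\leq R$, this holds because these points lie in $9$ dyadic squares of side $\sigma$ and $\lambda\sigma^2\leq\mu\sigma$. For $\sigma>R$, the second property confines them to two strips, and so to $C\sigma/R$ dyadic squares of side $R$.

Only pairs with $\|p'-p\|_\infty\leq8L$ contribute to \eqref{eq:pairs}. Summing over powers of two $\sigma$, and using \eqref{eq:Ibound} and $\mu W\leq1$, we see that the contribution of $p$ is at most
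\[
CL\sum_{W\leq\sigma\leq8L}\frac{W^2}{\sigma}(1+\mu\sigma)\leq CLW\log(2L/W).
\]
This proves \eqref{eq:variance}.
\end{proof}

\subsubsection{Empty hyperbolic crosses in the plane}

\begin{proposition}\label{prop:cross}
There are absolute constants $c>0$ and $n_0\in\N$ with the following property. Let $n\geq n_0$ and let $P\subseteq\R^2$ have at most $n$ points. Then there are affine functions $u,v$ on $\R^2$ and numbers $\alpha,\beta>0$ such that the set
\[
\Gamma:=\big\{2|uv|+\alpha u^2+\beta v^2<1\big\}
\]
is disjoint from $P$, is contained in $[-4,4]^2$, and has area at least $c\log n/(n\log\log n)$.
\end{proposition}

\begin{proof}
We choose the parameters
\[
g:=\lceil3\log_2\log_2n\rceil,\qquad K:=2^g,\qquad J:=\Big\lfloor\frac{\log_2n}{2g}\Big\rfloor,\qquad m:=gJ.
\]
Let $\lambda$ be the largest power of two with $\lambda\leq2^{-24}/g$, and let $M$ be the smallest power of two with $M^2\geq2^{13}n/\lambda$. Then
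\begin{equation}\label{eq:parameters}
K^J=2^m\leq\sqrt n\leq M,\qquad M^2\leq Cn\log\log n,\qquad\frac{m^2}{\lambda K}\to0\quad(n\to\infty).
\end{equation}
In particular, $\lambda K\geq1$ for large $n$. We replace $P$ by its dilate $M\cdot P$ and undo this at the end. Put $U:=[0,M)^2$ and
\[
D_j:=[-2^j,2^j]\times[-2^{-j},2^{-j}].
\]
The main task is to find $s\in[0,1]$ and $(a,b)\in U$ such that
\begin{equation}\label{eq:goal}
(a,b)\notin\phi_s(P)+D_j\qquad\text{for all integers }j\text{ with }2g<j\leq m.
\end{equation}

\medskip
\textbf{Step 1: sorting the points.} For $j\geq0$, call a finite set \emph{$j$-sparse} if every dyadic square, of any side $\sigma$, contains at most
\[
\kappa_j(\sigma):=\max\{1,2^j\sigma,\lambda\sigma^2\}
\]
of its points. The numbers $\kappa_j(\sigma)$ are integers and do not decrease with $j$. We can therefore choose $P_0\subseteq P_1\subseteq\dots\subseteq P_m\subseteq P$ such that $P_j$ is an inclusion-maximal $j$-sparse subset of $P$.

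Let $j\geq1$. By maximality, each $p\in P\setminus P_j$ lies in a dyadic square $Q$, of side $\sigma$ say, with $\#(P_j\cap Q)=\kappa_j(\sigma)$. There are three possibilities for such a square.
\begin{enumerate}
\item[(a)] $\sigma\leq2^{-j}$. Then $\|p-p'\|_\infty\leq2^{-j}$ for some $p'\in P_j$, and so $\phi_s(p)+D_j\subseteq\phi_s(p')+3D_j$.
\item[(b)] $2^{1-j}\leq\sigma\leq2^{j-1}/\lambda$. Then $\kappa_j(\sigma)=2^j\sigma$ and $\kappa_{j-1}(\sigma)=2^{j-1}\sigma$, so $Q$ contains at least $2^{j-1}\sigma$ points of $P_j\setminus P_{j-1}$. Let $Y_j$ be the union of the squares of this kind.
\item[(c)] $\sigma\geq2^j/\lambda$. Then $D_j\subseteq[-\sigma,\sigma]^2$. Moreover, $Q$ is \emph{dense}, by which we mean that $\sigma\geq1$ and $\#(P\cap Q)\geq\lambda\sigma^2$.
\end{enumerate}

For $F\subseteq\R^2$, let $[F]_j$ be the union of the dyadic rectangles of size $2^j\times2^{-j}$ in $U$ that meet $F$. Thus $F\cap U\subseteq[F]_j\subseteq F+D_j$. For $s\in[0,1]$ and $2g<j\leq m$ define
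\begin{align*}
H_j&:=\big[\phi_s(P_{j-2g})+3D_j\big]_j,\\
S_j&:=\big[\phi_s(P_j\setminus P_{j-2g})+3D_j\big]_j\cup\big[\phi_s(Y_j)+D_j\big]_j,\\
S_0&:=\bigcup_{Q\text{ dense}}\big[\phi_s(Q)+[-\sigma_Q,\sigma_Q]^2\big]_0,
\end{align*}
where $\sigma_Q$ is the side of the dyadic square $Q$. By (a), (b), and (c),
\begin{equation}\label{eq:covered}
U\cap\big(\phi_s(P)+D_j\big)\subseteq H_j\cup S_j\cup S_0.
\end{equation}
We shall apply Lemma~\ref{lem:avoid} to
\[
B_1:=S_0,\qquad B_2:=\emptyset,\qquad B_t:=\bigcup_{g(t-1)<j\leq gt}(H_j\cup S_j)\quad(3\leq t\leq J).
\]
Each $B_t$ is a union of cells of stage $t$. In a heavy tile $T$ of stage $t$, more than $|T|/64$ of the area is covered either by the sets $S_j$ or by the sets $H_j$ that occur in $B_{t-1}$, $B_t$, and $B_{t+1}$. We call $T$ \emph{$S$-heavy} or \emph{$H$-heavy} accordingly.

\medskip
\textbf{Step 2: the $S$-heavy tiles.} We bound the total area of the sets $S_j$, for every $s$. Note that $\phi_s(Q)$ lies in an axis-parallel box of size $\sigma_Q\times2\sigma_Q$.

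In the definition of $S_0$ it suffices to use the maximal dense squares. These exist because $P$ is finite, and they are pairwise disjoint. Each contributes an area of at most $5\sigma_Q\cdot6\sigma_Q\leq30\,\#(P\cap Q)/\lambda$. Hence $|S_0|\leq30n/\lambda$.

Similarly, $Y_j$ is the disjoint union of the maximal squares of kind (b). For each of them, since $\lambda\leq1/8$,
\[
|\phi_s(Q)+2D_j|\leq\big(\sigma_Q+4\cdot2^j\big)\big(2\sigma_Q+4\cdot2^{-j}\big)\leq\frac{2^j}\lambda\cdot4\sigma_Q\leq\frac8\lambda\,\#\big(Q\cap(P_j\setminus P_{j-1})\big).
\]
The sum over these squares and over $j$ is at most $8n/\lambda$. Finally, a point belongs to $P_j\setminus P_{j-2g}$ for at most $2g$ values of $j$, and $|4D_j|=64$. Altogether,
\[
|S_0|+\sum_{2g<j\leq m}|S_j|\leq\frac{38n}\lambda+128gn\leq\frac{39n}\lambda.
\]
Each of these sets is relevant to at most three stages. The sum of the areas of the $S$-heavy tiles is therefore at most $3\cdot64\cdot39\,n/\lambda=7488\,n/\lambda$.

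\medskip
\textbf{Step 3: the $H$-heavy tiles.} Let $T$ be an $H$-heavy tile of stage $t$. Then there is a $j$ with $2g<j\leq m$ and $g(t-2)<j\leq g(t+1)$ such that
\begin{equation}\label{eq:Hheavy}
|T\cap H_j|>\frac{|T|}{192g}.
\end{equation}
There are at most $3m$ such pairs $(t,j)$. Fix one and put
\[
L:=\max\{K^t,2^j\},\qquad W:=\max\{K^{1-t},2^{-j}\},\qquad\mu:=2^{j-2g},\qquad F:=P_{j-2g}.
\]
We have $\mu\geq1$. Also $W\leq1/\mu$ because $j\leq g(t+1)$, and $L\geq K^2\mu\geq\mu/\lambda$. So Lemma~\ref{lem:shear} applies; let $f_s$ be the function defined there. Note that $LW\geq K$ and $L/W\leq4^m$.

The set $H_j$ is contained in $\phi_s(F)+4D_j$. A translate of $4D_j$ meets $T$ in area at most
\[
64\min\{K^t,2^j\}\min\{K^{1-t},2^{-j}\}=\frac{64\,|T|}{LW}.
\]
If \eqref{eq:Hheavy} holds, then more than $LW/(64\cdot192g)$ of the translates of $4D_j$ by points of $\phi_s(F)$ meet $T$. For every $z\in T$, these points lie in $z+[-5L,5L]\times[-5W,5W]$. This box is the union of $25$ translates of $[-L,L]\times[-W,W]$, and one of them contains more than
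\[
\frac{LW}{25\cdot64\cdot192g}\geq\frac{LW}{2^{19}g}\geq32\lambda LW
\]
points of $\phi_s(F)$. Hence the union of all tiles of stage $t$ that satisfy \eqref{eq:Hheavy} is covered by $25$ translates of $\{f_s>32\lambda LW\}$.

We sum over the pairs $(t,j)$ and average over $s$. By Lemma~\ref{lem:shear}, there is an $s\in[0,1]$ for which the sum of the areas of the $H$-heavy tiles is at most
\[
C\,\frac{nm^2}{\lambda^2K}\leq\frac n\lambda,
\]
where the last inequality holds for large $n$ by \eqref{eq:parameters}.

For this $s$, the sum of the areas of all heavy tiles is at most $7489\,n/\lambda<M^2$. Lemma~\ref{lem:avoid} gives a point $(a,b)\in U$ outside all the $B_t$, and \eqref{eq:covered} yields \eqref{eq:goal}.

\medskip
\textbf{Step 4: the cross.} Put $u(x,y):=x-a$, $v(x,y):=y-sx-b$, and $j_0:=2g+1$. By \eqref{eq:goal}, there is no point of $P$ with $|u|\leq2^j$ and $|v|\leq2^{-j}$ for some $j_0\leq j\leq m$. Let
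\[
\Gamma:=\big\{2|uv|+4^{-m}u^2+4^{j_0}v^2<1\big\}.
\]
At a point of $\Gamma$ we have $|u|<2^m$, $|v|<2^{-j_0}$, and $|uv|<1/2$. Let $j\geq j_0$ be minimal with $|u|\leq2^j$, so that $j\leq m$. Either $j=j_0$ or $|u|>2^{j-1}$, and in both cases $|v|<2^{-j}$. Hence $\Gamma\cap P=\emptyset$. Since $|u|<M$ and $|v|<1$ on $\Gamma$, we also have $\Gamma\subseteq[-4M,4M]^2$.

On the other hand, $\Gamma$ contains all points with $2^{j_0}\leq|u|\leq2^{m-1}$ and $|v|<1/(4|u|)$. The map $(u,v)$ preserves area. As $m\geq\frac12\log_2n-g$, we get for large $n$
\[
|\Gamma|\geq(m-1-j_0)\log2\geq\tfrac13\log n.
\]
Undoing the dilation divides the area by $M^2\leq Cn\log\log n$, which completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:A} and of Remarks~\ref{rem:inverse} and~\ref{rem:variants}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:A}]
The minimal dispersion does not increase with $n$. After adjusting $c$, we may thus assume that $n\geq n_0$. For $x\in\SSS^d$ with $x_3\neq0$, put $\Phi(x):=(x_1/x_3,x_2/x_3)$. Representing $\pi_d$ by a normalized Gaussian vector shows that the image of $\pi_d$ under $\Phi$ has the density $\frac1{2\pi}(1+\|z\|_2^2)^{-3/2}$, for every $d\geq2$. On $[-4,4]^2$ this density is bounded below by an absolute constant.

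Let $\mathcal P\subseteq\SSS^d$ have at most $n$ points, and apply Proposition~\ref{prop:cross} to $\Phi(\mathcal P\cap\{x_3\neq0\})$. The functions $\tilde u(x):=x_3\,u(\Phi(x))$ and $\tilde v(x):=x_3\,v(\Phi(x))$ extend to linear forms on $\R^{d+1}$. Define the quadratic forms
\[
q_\pm:=x_3^2-\alpha\tilde u^2-\beta\tilde v^2\pm2\tilde u\tilde v.
\]
Both are positive at $x$ exactly when $x_3\neq0$ and $\Phi(x)\in\Gamma$. So the quadratic slice $\{q_+>0,\ q_->0\}$ misses $\mathcal P$, and its measure is at least $c|\Gamma|\geq c\log n/(n\log\log n)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:inverse}]
The upper bound follows by inserting $n=\lceil Cd^2\varepsilon^{-1}\log(d/\varepsilon)\rceil$ into Theorem~\ref{thm:A}. Conversely, let $\disp^*(n,\mathcal Q_d)<\varepsilon$ with $\varepsilon$ sufficiently small. Then $n\geq16$ and $n\geq c\varepsilon^{-1}\log n/\log\log n$. In particular $n\geq\varepsilon^{-1/2}\geq16$. It remains to use that $\log x/\log\log x$ increases on $[16,\infty)$.
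\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:variants}]
Part (i) is Proposition~\ref{prop:cross} after rescaling $[-4,4]^2$ to the unit square. For (ii), consider the double cover $\SSS^3\to SO(3)$ given by the unit quaternions, which maps $\pi_3$ to the Haar measure. The nine matrix entries are quadratic forms on $\R^4$. Together with $\|x\|_2^2$ they are linearly independent, so they span all quadratic forms on $\R^4$. Thus every quadratic form on $\SSS^3$ is an affine function of the rotation matrix. Now lift the given rotations to $\SSS^3$ and apply the last sentence of Theorem~\ref{thm:A}.
\end{proof}

\subsection{Lower bound for intersections of many caps}

\subsubsection{Product sets in dense sets}

We need a version of the theorems in \cite{KST,Erd} that remains accurate for densities close to one. We write $[M]:=\{1,\dots,M\}$.

\begin{lemma}\label{lem:box}
Let $\ell,r\geq2$ and $M\geq(2\ell r)^2$ be integers. Let $G\subseteq[M]^r$ have density $\delta:=\#G/M^r$, and assume that $\delta^{3\ell^{r-1}}\geq M^{-1/2}$. Then $G$ contains a product $A_1\times\dots\times A_r$ with $\#A_i=\ell$ for all $i$.
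\end{lemma}

\begin{proof}
Let $Y$ be a finite set and let $G'\subseteq[M]\times Y$ have density $\eta\geq M^{-1/2}$. Let $A$ be a uniformly random $\ell$-element subset of $[M]$. If the fiber of $G'$ over $y\in Y$ has $\eta_yM$ elements, then
\[
\Pro\big[A\times\{y\}\subseteq G'\big]=\binom{\eta_yM}{\ell}\Big/\binom M\ell\geq\Big(\frac{\eta_yM-\ell}{M-\ell}\Big)_+^{\ell}.
\]
Since $\frac{\ell}{\eta(M-\ell)}\leq\frac{2\ell}{\sqrt M}\leq\frac1r$, Bernoulli's inequality gives
\[
\frac{\eta M-\ell}{M-\ell}=\eta\Big(1-\frac{\ell(1-\eta)}{\eta(M-\ell)}\Big)\geq\eta\Big(1-\frac{1-\eta}r\Big)\geq\eta^{1+1/r}.
\]
By Jensen's inequality, there is an $A$ for which $\{y:A\times\{y\}\subseteq G'\}$ has density at least $\eta^{\ell(1+1/r)}$ in $Y$.

We apply this $r-1$ times, starting from $G$. As $(1+1/r)^{r-1}<3$, all densities that occur are at least $\delta^{3\ell^{r-1}}\geq M^{-1/2}$. We obtain $A_1,\dots,A_{r-1}$ and at least $\sqrt M\geq\ell$ admissible values of the last coordinate.
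\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:B}}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:B}]
Write $\R^{d+1}=(\R^2)^r\times\R^\nu$ with $\nu\in\{0,1\}$, and note that $\ell,r\geq2$. Put $M:=\lfloor n^{1/(8d)}\rfloor$ and $\theta:=\pi/M$. The assumptions give
\begin{equation}\label{eq:Bparameters}
M\geq k^2\geq(2\ell r)^2,\qquad\log M\geq\frac{\log n}{9d},\qquad\ell\geq\frac k{3d},\qquad3\ell r+2\nu\leq k.
\end{equation}

\medskip
\textbf{Step 1: polygons.} Let $\Pi$ be the open regular $M$-gon with vertices $e_1,\dots,e_M$ on the unit circle. Its inradius is $\cos\theta$. The set $\{z\in\Pi:\|z\|_2>\cos\theta\}$ is the disjoint union of $M$ congruent corners $Z_1,\dots,Z_M$, where $Z_a$ consists of the points that make an angle less than $\theta$ with $e_a$.

Let $\Delta_a$ be the triangle spanned by $e_a$ and the midpoints of the two adjacent edges. Its interior is $\{z\in\Pi:\langle z,e_a\rangle>\cos^2\theta\}$, which contains $Z_a$. All the other triangles lie in the half-plane $\langle z,e_a\rangle\leq\cos^2\theta$. For a nonempty set $A\subseteq[M]$, let $\Pi(A)\subseteq\Pi$ be the interior of the convex hull of $\bigcup_{a\in A}\Delta_a$. This polygon has at most $3\,\#A$ edges, and by the preceding observations
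\begin{equation}\label{eq:select}
\{z\in\Pi(A):\|z\|_2>\cos\theta\}=\bigcup_{a\in A}Z_a.
\end{equation}

\medskip
\textbf{Step 2: a grid on the sphere.} Put
\[
\Omega:=\Pi^r\times(-\sin\theta,\sin\theta)^\nu,\qquad\rho_1:=\big(r-(1-\nu)\sin^2\theta\big)^{-1/2}.
\]
Let $0<\rho\leq\rho_1$, let $x\in\SSS^d\cap\rho\Omega$, and write $x/\rho=(z_1,\dots,z_r,w)$. Then, for every $i$,
\[
\|z_i\|_2^2>\rho_1^{-2}-(r-1)-\nu\sin^2\theta=\cos^2\theta.
\]
So each $z_i$ lies in some corner $Z_{a_i}$. This partitions $\SSS^d\cap\rho\Omega$ into $M^r$ congruent cells, indexed by $(a_1,\dots,a_r)\in[M]^r$. Let $\omega(\rho)$ be the measure of one cell. The function $\omega$ is continuous, because hyperplane sections of $\SSS^d$ have measure zero, and it vanishes for small $\rho$.

We claim that $\omega(\rho_1)\geq1/n$. A vertex $y$ of the closure of $\Omega$ satisfies $\|y\|_2^2=\rho_1^{-2}+\sin^2\theta\leq d$. Hence $y/\|y\|_2=\rho_1(1-\gamma)y$ with $\gamma\geq\sin^2\theta/(2d)$. The convex set $\Omega$ contains the open ball of radius $\sin\theta$ around the origin. Therefore $\rho_1\Omega$ contains the open ball around $y/\|y\|_2$ of radius
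\[
\rho_1\gamma\sin\theta\geq\frac{(2/M)^3}{2d^{3/2}}\geq M^{-4}.
\]
By the usual volume argument, $\SSS^d$ is covered by at most $(1+2M^4)^{d+1}\leq M^{5(d+1)}$ open balls of radius $M^{-4}$ with centers on $\SSS^d$. Thus
\[
\omega(\rho_1)\geq M^{-5(d+1)-r}\geq M^{-8d}\geq\frac1n.
\]

\medskip
\textbf{Step 3: an empty subgrid.} Put
\[
\tau:=\min\Big\{\frac12,\ \frac{\log M}{12\,\ell^{r-1}}\Big\},
\]
and use Step~2 to choose $\rho\leq\rho_1$ with $\omega(\rho)=\tau/n$. Let $\mathcal P\subseteq\SSS^d$ have at most $n$ points. After a uniformly random rotation, the expected number of its points in $\rho\Omega$ is at most $\tau M^r$. The dispersion is rotation invariant, so we may assume that at most $\tau M^r$ cells meet $\mathcal P$.

The indices of the empty cells form a set of density $\delta\geq1-\tau\geq e^{-2\tau}$, and hence $\delta^{3\ell^{r-1}}\geq M^{-1/2}$. By Lemma~\ref{lem:box}, this set contains a product $A_1\times\dots\times A_r$ with $\#A_i=\ell$. Consider
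\[
B:=\SSS^d\cap\rho\Big(\Pi(A_1)\times\dots\times\Pi(A_r)\times(-\sin\theta,\sin\theta)^\nu\Big).
\]
This is an intersection of at most $3\ell r+2\nu\leq k$ caps. By \eqref{eq:select} and Step~2, it is exactly the union of the cells indexed by $A_1\times\dots\times A_r$. So $B$ misses $\mathcal P$, and \eqref{eq:Bparameters} gives
\[
\pi_d(B)=\frac{\tau\ell^{\,r}}n=\frac1n\min\Big\{\frac{\ell^{\,r}}2,\ \frac{\ell\log M}{12}\Big\}\geq\frac1n\min\Big\{\frac{\ell^{\,r}}2,\ \frac{k\log n}{324\,d^2}\Big\}.\qedhere
\]
\end{proof}

\end{document}
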